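# A Short Consistency Proof for the Baseline-M Regression Forest

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the consistency theorem of Xu, Nanjappa, Zhang and Cheng (2016) for their Baseline-M regression forest. Inputs are uniform on the unit cube, labels are square-integrable vectors, and the size parameters satisfy $L_n\to\infty$, $L_n/n\to0$ and $k_n/n\to0$. The proof has two steps. Doob's inequality controls the leaf average wherever the tree stops, and a union bound on lopsided splits shows that the leaf of a random query becomes small. The original assumption of a bounded regression function is not needed. Like the original proof, ours requires the feature-sampling probability $p$ to be less than one, and we show that the theorem can fail when $p=1$.

## 1 Introduction

Regression forests (Breiman 2001) are widely used in computer vision, but the variants that work well in practice are hard to analyze. Xu et al. (2016) built a hand pose estimator around a forest, called Baseline-M, that combines greedy splits with a depth limit and a minimum leaf size. Their main theorem states that this forest is consistent in mean square. Its proof uses two reduction propositions, Stone's theorem, the distribution of the extremes of a uniform sample, a recursive lower bound on cell widths, and Hoeffding's inequality.

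In this paper we prove the theorem without any of these. There are three contributions:

- We bound the leaf average by the largest average along the path from the root. After the query is added to the sample, Doob's inequality applies on a finite set. This one bound handles unbounded labels, discontinuous regression functions, and the dependence of the stopping rule on the data.
- We show by a union bound that, for uniform inputs, a split at a fixed depth is rarely lopsided. This one estimate shows both that the tree does not stop early and, when $p<1$, that its cells shrink.
- We remove the assumption that the regression function is bounded. We also show that the condition $p<1$, implicit in the original proof, cannot be removed.

Besides elementary probability and the law of large numbers, we use only Doob's $L^2$ inequality and the density of Lipschitz functions in $L^2$.

### 1.1 Related Work

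The closest works are Xu et al. (2016), which contains the only earlier proof of this theorem known to us, and Denil et al. (2014), on which that proof is modeled. From them we take the idea of using the event that a given feature is the only candidate at a node. That random features and balanced splits together shrink cells is also familiar from Meinshausen (2006) and Wager and Athey (2018).

Two steps of the original proof need further justification, and our argument avoids both. First, the structure examples in a node are treated as independent and uniform there, although the node was selected using those examples. Second, Stone's theorem is applied in its form for partitions that do not depend on the averaged sample, although the stopping rule counts points of that sample.

Our overall plan, a stability bound followed by approximation, is that of Stone (1977); see also Györfi et al. (2002). Treating the query as one more sample point goes back at least to Stone, and Biau et al. (2008) use it to count the points in a leaf. The martingale property of averages over nested partitions is classical, and Olshen (2007) discusses its role in tree-structured regression. Comparing empirical and true measures uniformly over boxes is likewise standard (Gordon and Olshen 1984). Our contribution is the way these tools are combined.

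Among general results, Nobel (1996) treats data-dependent partitions with bounded responses. Bladt and Lemvig (2026) give elementary consistency proofs for honest trees. They assume a bounded, continuous conditional second moment and leaves that do not depend on the estimation sample, so their results do not cover the present theorem.

## 2 The Regression Forest Model

We first recall the model of Xu et al. (2016) and then state the theorem.

### 2.1 Training Data: Structure Data and Estimation Data

Let $(X,Y)$ take values in $[0,1]^d\times\mathbb R^q$, and let $r(x)=\mathbb E[Y\mid X=x]$. The training set consists of $n$ independent copies of $(X,Y)$. For each tree it is divided at random, without looking at the data, into $\lfloor n/2\rfloor$ *structure* examples and $n_e=\lceil n/2\rceil$ *estimation* examples. The two parts are therefore independent i.i.d. samples. We relabel the estimation examples as $(X_i,Y_i)$, $1\le i\le n_e$.

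### 2.2 The Split Criteria

Each node is a box, that is, a product of intervals. The root is $[0,1]^d$ and has depth $0$. A probability $p$ and an integer $m_0\ge1$ are fixed independently of $n$. At each node, a test is selected with fresh randomness as follows.

1. Draw $s\sim1+\mathrm{Binomial}(d-1,p)$, and choose $s$ distinct candidate features uniformly at random.
2. For each candidate feature, choose $m_0$ structure examples of the node uniformly at random, or all of them if there are fewer. We call these the *probes*. Draw a finite nonempty set of candidate thresholds between the smallest and largest values of that feature on its probes.
3. Select the candidate with the largest information gain
$$
H(S)-\frac{|S_l|}{|S|}H(S_l)-\frac{|S_r|}{|S|}H(S_r),\qquad H(S)=\tfrac12\ln\det\Sigma(S).
$$
Here $S$, $S_l$ and $S_r$ are the structure examples in the node and its two children, and $\Sigma$ is the empirical covariance of their labels.

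Ties and undefined gains may be resolved by any measurable rule that does not use the estimation data.

The node becomes a leaf if it has depth $h=\lceil\log_2L_n\rceil$, if it has no structure example, or if the selected test would give a child fewer than $k_n$ estimation examples. Here $k_n$ is a positive integer. Counting levels so that $h$ is smaller by one changes nothing below.

### 2.3 Prediction

A tree predicts by the mean $r_n(x)$ of the labels of the estimation examples in the leaf containing $x$. Every leaf has at least one such example. The forest prediction $r_n^{(Z)}(x)$ is the mean of the predictions of $Z$ independently randomized trees.

### 2.4 Theoretical Analysis

**Theorem 1** *Let $X$ be uniform on $[0,1]^d$, let $\mathbb E\|Y\|^2<\infty$, and let $p<1$. If $L_n\to\infty$, $L_n/n\to0$ and $k_n/n\to0$, then for any number $Z$ of trees,*
$$
\lim_{n\to\infty}\mathbb E\big\|r_n^{(Z)}(X)-r(X)\big\|^2=0,
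$$
*where the query $X$ is independent of the training set and of the randomization.*

This is Theorem 1 of Xu et al. (2016), without the assumption that $r$ is bounded. The proof is in the appendix. It never uses the formula in step 3, so it applies to any choice among the candidates that is based on the structure data. In particular it covers the augmented information gain of the original paper.

### 2.5 Limitations

Xu et al. (2016) do not list $p<1$ as a hypothesis. For $d\ge2$ their proof uses it, in the claim that $1-(1-p)^{d-1}/(2d(m_0+1))<1$, and their experiments take $p=0.2$. For $d=1$ the value of $p$ plays no role. In general the condition cannot be dropped.

**Example 1** *Let $d=3$, $q=1$, $p=1$ and $k_n=1$, and fix $Z$. There are a bounded label $Y$ and a sequence $L_n$, satisfying all the other hypotheses of Theorem 1, for which the forest is not consistent.*

The example adapts the well-known checkerboard obstruction to greedy splitting; for inconsistent greedy trees, see Devroye et al. (1996, Chap. 20) and Biau et al. (2008). It is verified at the end of the appendix and is not used in the proof of the theorem.

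## 3 Conclusion and Outlook

Under the hypotheses of Theorem 1, the consistency of Baseline-M follows from a maximal inequality and a union bound. The maximal inequality does not depend on how the tree is pruned, so it may be useful for other stopping rules. We do not treat the mode-seeking variants Baseline-S and DHand, whose analysis Xu et al. (2016) left open.

## Appendix: Proof of the Main Theorem

Consider one tree. Define the *full tree* by ignoring the rule involving $k_n$ and growing every branch to depth $h$. A node with no structure example still draws candidate features, but its children are itself and the empty set. The full tree is independent of the estimation data and of the query pair $(X,Y)$. Its $2^t$ nodes at depth $t$ partition the cube.

Let $A_0\supseteq A_1\supseteq\dots\supseteq A_h$ be the nodes of the full tree that contain $X$. The actual leaf of $X$ is $A_\tau$, where $\tau$ is the first $t<h$ at which a child of $A_t$ has fewer than $k_n$ estimation examples, and $\tau=h$ if there is no such $t$.

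Let $N\ge1$ be the number of estimation examples in $A_\tau$. For a measurable $\mathbb R^q$-valued function $f(x,y)$, put
$$
M_nf=\frac1N\sum_{i=1}^{n_e}f(X_i,Y_i)\,\mathbf 1\{X_i\in A_\tau\}.
$$
We write $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$ for a random vector $V$, and $\|f\|_2$ for $\|f(X,Y)\|_2$.

### Step One: Leaf Averages

We use Doob's inequality (Doob 1953, Chap. VII) in the following finite form. Let $a$ be a real function on a finite set, and take a finite sequence of successively finer partitions of that set. If $a_t(i)$ is the mean of $a$ over the block containing $i$ in the $t$th partition, then
$$
\sum_i\max_t a_t(i)^2\le4\sum_i a(i)^2. \tag{1}
$$

**Proposition 1** *For every square-integrable $f$ we have $\|M_nf\|_2\le4\|f\|_2$. Moreover, $\mathbb E[1/N]\le8L_n/n$.*

*Proof* Put $(X_0,Y_0)=(X,Y)$. The nodes at depth $t$ partition the indices $0,\dots,n_e$ according to the positions of the $X_i$. Let $C_t(i)$ be the block containing $i$, and let $a_t(i)$ be the mean over this block of $a(k)=\|f(X_k,Y_k)\|$. Since $|C_h(0)|\le|C_\tau(0)|=N+1\le2N$,
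$$
\|M_nf\|\le2\max_t a_t(0),\qquad \frac1N\le\frac2{|C_h(0)|}. \tag{2}
$$
Given the full tree, the $n_e+1$ pairs are i.i.d. So in expectation the index $0$ may be replaced by an average over all indices:
$$
\mathbb E\max_t a_t(0)^2=\frac1{n_e+1}\,\mathbb E\sum_i\max_t a_t(i)^2\le4\|f\|_2^2,
$$
$$
\mathbb E\frac1{|C_h(0)|}=\frac1{n_e+1}\,\mathbb E\sum_i\frac1{|C_h(i)|}\le\frac{2^h}{n_e+1}\le\frac{4L_n}n.
$$
The first line uses (1). In the second, each nonempty block contributes exactly $1$ to the sum. Combining these bounds with (2) proves both claims. ∎

### Step Two: Leaf Diameters

Let $\mu$ denote volume, and let $\nu$ and $\nu'$ be the empirical distributions of the structure inputs and the estimation inputs. Put
$$
\Delta=\sup_{\text{boxes }A}\max\big\{|\nu(A)-\mu(A)|,\ |\nu'(A)-\mu(A)|\big\}.
$$
Then $\mathbb E\Delta\to0$. Indeed, every box lies between two boxes with corners on the grid of mesh $1/K$ whose volumes differ by at most $2d/K$; the inner one may be empty. The law of large numbers for these finitely many grid boxes gives $\limsup_n\mathbb E\Delta\le2d/K$ for every $K$.

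Fix $\delta\in(0,1/2)$. If the $j$th side of a box $A$ has length $\ell$, its two *end slabs* for feature $j$ consist of the points of $A$ whose $j$th coordinate is within $\delta\ell$ of one or the other end of that side. Each is a box of volume $\delta\mu(A)$.

Call a node *bad* if it has no structure example, or if a probe drawn for some feature lies in an end slab for that feature. At a node that is not bad, every candidate threshold divides its side into two fractions in $[\delta,1-\delta]$. Let $B_t$ be the event that $A_t$ is bad, and put $c=2dm_0$.

**Lemma 1** *If $X$ is uniform and $L_n\to\infty$, then $\limsup_n\mathbb P(B_t)\le c\delta$ for each fixed $t$, whatever the value of $p$.*

*Proof* Condition on the structure data and on the random choices at depths less than $t$. For a node $A$ at depth $t$, let $\beta(A)$ be the conditional probability that it is bad. Each probe is uniform among the structure examples in $A$. There are $2d$ end slabs, each of $\nu$-measure at most $\delta\mu(A)+\Delta$, and there are at most $m_0$ probes per feature. The union bound gives
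$$
\nu(A)\beta(A)\le c\,(\delta\mu(A)+\Delta),
$$
which also holds trivially if $\nu(A)=0$. Since $\beta(A)\le1$, replacing $\nu(A)$ by $\mu(A)$ on the left costs at most $\Delta$. As $X$ is independent of the construction, summing over the $2^t$ nodes yields
$$
\mathbb P(B_t)=\mathbb E\sum_A\mu(A)\beta(A)\le c\delta+2^t(c+1)\,\mathbb E\Delta. \qquad ∎
$$

**Proposition 2** *Under the hypotheses of Theorem 1, $\|\operatorname{diam}A_\tau\|_2\to0$.*

*Proof* We first show that the tree does not stop early. Fix $t$, and let $n$ be so large that $t<h$. If $\tau=t$ and $A_t$ is not bad, then a child of volume at least $\delta\mu(A_t)$ has fewer than $k_n$ estimation examples. Hence $\mu(A_t)\le(k_n/n_e+\Delta)/\delta$. The nodes at depth $t$ that satisfy this bound have total volume at most $2^t$ times the bound, and $X$ is independent of the full tree and $\Delta$. Therefore
$$
\mathbb P(\tau=t)\le\mathbb P(B_t)+\frac{2^t}{\delta}\Big(\frac{k_n}{n_e}+\mathbb E\Delta\Big).
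$$
By Lemma 1 the upper limit is at most $c\delta$. Since $\delta$ is arbitrary, $\mathbb P(\tau<T)\to0$ for each fixed $T$.

Now fix a feature $j$, and let $\ell_t\le1$ be the length of the $j$th side of $A_t$. Let $O_t$ be the event that $j$ is the only candidate feature at $A_t$. This event is independent of $\ell_t$ and has probability $\rho=(1-p)^{d-1}/d>0$. The side never grows, and on $O_t\setminus B_t$ it loses at least the fraction $\delta$ of its length. Thus
$$
\ell_{t+1}\le\ell_t-\delta\ell_t\mathbf 1_{O_t}+\delta\mathbf 1_{B_t},
\qquad\text{so}\qquad
\mathbb E\ell_{t+1}\le(1-\rho\delta)\,\mathbb E\ell_t+\delta\,\mathbb P(B_t).
$$
Iterate this $T$ times, apply Lemma 1, and sum the geometric series. Since $\ell_\tau\le\ell_T+\mathbf 1\{\tau<T\}$, we obtain
$$
\limsup_n\mathbb E\ell_\tau\le(1-\rho\delta)^T+\frac{c\delta}{\rho}.
$$
Letting $T\to\infty$ and then $\delta\to0$ gives $\mathbb E\ell_\tau\to0$. This holds for every feature, and the squared diameter of a box in the unit cube is at most the sum of its side lengths. ∎

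### Proof of Theorem 1

The trees are identically distributed, so by the triangle inequality it suffices to treat one tree. Let $\varepsilon>0$. Choose $b$ so that $Y'=Y\mathbf 1\{\|Y\|\le b\}$ satisfies $\|Y-Y'\|_2\le\varepsilon/2$. Then choose a Lipschitz function $g$ with $\|\mathbb E[Y'\mid X]-g(X)\|_2\le\varepsilon/2$. Define $e$ and $f$ by
$$
e(X,Y)=Y'-\mathbb E[Y'\mid X],\qquad Y=g(X)+e(X,Y)+f(X,Y).
$$
Then $\|e\|\le2b$, $\mathbb E[e(X,Y)\mid X]=0$ and $\|f\|_2\le\varepsilon$. In particular $r(X)=g(X)+\mathbb E[f(X,Y)\mid X]$, and so
$$
r_n(X)-r(X)=\big(M_ng-g(X)\big)+M_ne+\big(M_nf-\mathbb E[f(X,Y)\mid X]\big).
$$

The first term has norm at most $\operatorname{Lip}(g)\operatorname{diam}A_\tau$. It tends to $0$ in $L^2$ by Proposition 2.

For the second term, condition on the full tree and on $X,X_1,\dots,X_{n_e}$. This determines the leaf, while the vectors $e(X_i,Y_i)$ are independent and centered. By Proposition 1,
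$$
\|M_ne\|_2^2\le4b^2\,\mathbb E[1/N]\le32b^2L_n/n\to0.
$$

The third term has $L^2$ norm at most $4\varepsilon+\varepsilon$, by Proposition 1 and Jensen's inequality.

Hence $\limsup_n\|r_n(X)-r(X)\|_2\le5\varepsilon$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

### Verification of Example 1

Write $X=(U_1,U_2,U_3)$, and let
$$
W=\operatorname{sgn}(U_2-\tfrac12)\operatorname{sgn}(U_3-\tfrac12),\qquad Y=r(X)=U_1+W.
$$
Consider a box of positive volume whose first side has length $\ell$ and whose second or third side is all of $[0,1]$. On this box $W$ is a fair sign independent of $U_1$, so $Y$ has variance $v(\ell)=1+\ell^2/12$.

Fix $T$ and $\delta$. Consider nodes $I\times[0,1]^2$ with $\ell=|I|\ge\delta^T$, and tests that divide a side into fractions in $[\delta,1-\delta]$. Computed with true probabilities and variances, the gain of such a test is $0$ for features 2 and 3. For feature 1 it is at least $\frac12\ln\big(v(\ell)/v((1-\delta)\ell)\big)$, which is bounded away from $0$.

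The grid argument used for $\Delta$ also shows that the empirical integrals of the bounded functions $Y$ and $Y^2$ converge in probability, uniformly over boxes. All the boxes considered here have volume at least $\delta^{T+1}$ and variance at least $1$. So the empirical gains converge uniformly as well. With probability tending to one, every such test on feature 1 therefore beats every such test on the other features.

Since $p=1$, feature 1 is always a candidate. On the event just described, if none of $A_0,\dots,A_{T-1}$ is bad, induction shows that all of them are split on feature 1. By Lemma 1, and since $\delta$ is arbitrary, the first $T$ splits on the path of $X$ all use feature 1 with probability tending to one.

This probability does not depend on the depth limit $h\ge T$. We can therefore choose $h_n\to\infty$ so slowly that $L_n=2^{h_n}\le\sqrt n$ and $\mathbb P(G_n)\to1$, where $G_n$ is the event that all splits on the path of $X$ use feature 1 in all $Z$ full trees. Both $\mathbf 1_{G_n}$ and $\mathbf 1_{G_n}r_n^{(Z)}(X)$ are functions of $U_1$, the training set and the randomization. The fair sign $W$ is independent of these, so
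$$
\mathbb E\big|r_n^{(Z)}(X)-r(X)\big|^2\ge\mathbb E\Big[\mathbf 1_{G_n}\big(r_n^{(Z)}(X)-U_1-W\big)^2\Big]\ge\mathbb P(G_n)\to1. \qquad ∎
$$

## References

Biau, G., Devroye, L., & Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research*, 9, 2015–2033.

Bladt, M., & Lemvig, R. F. (2026). Consistency of honest decision trees and random forests. arXiv:2601.14991.

Breiman, L. (2001). Random forests. *Machine Learning*, 45, 5–32.

Denil, M., Matheson, D., & de Freitas, N. (2014). Narrowing the gap: Random forests in theory and in practice. In *ICML*. arXiv:1310.1415.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. Springer.

Doob, J. L. (1953). *Stochastic processes*. Wiley.

Gordon, L., & Olshen, R. A. (1984). Almost surely consistent nonparametric regression from recursive partitioning schemes. *Journal of Multivariate Analysis*, 15, 147–163.

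Györfi, L., Kohler, M., Krzyżak, A., & Walk, H. (2002). *A distribution-free theory of nonparametric regression*. Springer.

Meinshausen, N. (2006). Quantile regression forests. *Journal of Machine Learning Research*, 7, 983–999.

Nobel, A. (1996). Histogram regression estimation using data-dependent partitions. *Annals of Statistics*, 24, 1084–1105.

Olshen, R. A. (2007). Tree-structured regression and the differentiation of integrals. *Annals of Statistics*, 35, 1–12.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5, 595–645.

Wager, S., & Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113, 1228–1242.

Xu, C., Nanjappa, A., Zhang, X., & Cheng, L. (2016). Estimate hand poses efficiently from single depth images. *International Journal of Computer Vision*, 116, 21–45.
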